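\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\risk}{\E\|\bar\theta_n-\theta^*\|_H^2}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Sharp Rates for Averaged SGD on the $\ell_1$ Loss\\ under Arbitrary Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averaged stochastic gradient descent on the $\ell_1$ loss for streaming linear regression, when an oblivious adversary corrupts all but an effective proportion $\alpha$ of the responses. The known $\tilde O(1/n)$ guarantees for this algorithm involve the smallest eigenvalue of the feature covariance $H$. We remove this dependence. With any constant step size the prediction error is $O(1/n)$, however ill conditioned $H$ is. With a suitable one it is at most a universal constant times $(\sigma^2d+\tr(H)\|\theta_0-\theta^*\|^2)/(\alpha^2n)$ for every $n$, where $\sigma$ is the level of the dense noise. Both results follow from a dimension-free bias--variance bound, for which we give matching lower bounds. For the step sizes $\gamma_0/\sqrt n$ of Pesme and Flammarion, we show that every term of their bound except the variance can be reduced to $\tilde O(1/n^2)$, and that this schedule cannot be independent of the conditioning. The proof does not linearise the gradient. It uses reflection symmetries of the recursion to bound the correlations between iterates.
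\end{abstract}

\section{Introduction}

Data streams often contain wrong labels, and they are often too large to be stored and cleaned. One then needs estimators that read each observation once and stay accurate when many responses are corrupted.

The basic model for this situation is linear regression with an oblivious adversary. The observations are i.i.d.\ and satisfy $y=\ps{x}{\theta^*}+\varepsilon+b$, where $x\sim\N(0,H)$ in $\R^d$, $\varepsilon\sim\N(0,\sigma^2)$ and the corruption $b$ are independent. The law of $b$ is arbitrary. Pesme and Flammarion~\cite{PF} analysed averaged SGD on the $\ell_1$ loss in this model. Let $\alpha=\E e^{-b^2/2\sigma^2}\ge\PP(b=0)$, which is $1-\tilde\eta$ in their notation. Let $R^2=\tr H$ and $D=\|\theta_0-\theta^*\|$, and let $\mu$ be the smallest eigenvalue of $H$. For the step sizes $\gamma_n=\gamma_0/\sqrt n$, their main theorem is\footnote{The last term is printed in~\cite{PF} with $\sigma^2$. Combining their lemmas gives $\sigma^3$, as homogeneity requires.}
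\begin{equation}\label{eq:PF}
\risk=O\Big(\frac{\sigma^2d}{\alpha^2n}\Big)
+\tilde O\Big(\frac{D^4}{\gamma_0^2\alpha^2n}\Big)
+\tilde O\Big(\frac{\gamma_0^2R^4}{\alpha^2n}\Big)
+\tilde O\Big(\frac{\sigma^3(D^2+\gamma_0^2R^2)}{\gamma_0^3\mu^2\alpha^3n^{3/2}}\Big).
\end{equation}
They conjecture that $D^4$ can be improved to $D^2$ and that the third term can be removed. On ill-conditioned problems the main obstacle is the fourth term: it falls below the first one only when $n$ exceeds a multiple of $\mu^{-4}$.

For least squares without corruptions there is no such obstacle. Bach and Moulines~\cite{BM} showed that averaged SGD with a constant step size has error $O((\sigma^2d+R^2D^2)/n)$ for every $n$. Their argument rests on the linearity of the gradient. For other losses a constant step size generally leaves a bias that does not vanish with $n$~\cite{DDB}. This leads to the question:
\begin{quote}
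\textit{Can SGD on the $\ell_1$ loss be as insensitive to conditioning as SGD on the square loss?}
\end{quote}

We prove that it can. With a suitable constant step size, the algorithm of~\cite{PF} satisfies
\[
\risk\le C\,\frac{\sigma^2d+R^2D^2}{\alpha^2n}\qquad\text{for all }n\ge1,
\]
where $C$ is universal. This is the least-squares guarantee for $\alpha^2n$ clean samples. More precisely:
\begin{enumerate}[label=\alph*)]
\item For \emph{every} constant step size, we bound the error by that of a ridge estimator plus an $O(1/n^2)$ term. The bound is $O(1/n)$ independently of $\mu$, and it remains informative when $d\gg n$ (Theorem~\ref{th:const}).
\item For the step sizes $\gamma_0/\sqrt n$, we reduce the last three terms of~\eqref{eq:PF} to $\tilde O(1/n^2)$ (Theorem~\ref{th:decay}).
\item We prove lower bounds for the algorithm. They match the bias and the variance in a) for every spectrum. They also show that, uniformly over $\mu$, the schedule in b) is no faster than $1/\sqrt n$ (Theorem~\ref{th:lower}).
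\item The bounds in a) and b) do not require Gaussian features or Gaussian noise, and they allow $\sigma=0$.
\end{enumerate}

Section~\ref{sec:setup} gives the assumptions, and Section~\ref{sec:structure} describes one step of the recursion. The upper bounds are stated in Section~\ref{sec:main} and their proof is outlined in Section~\ref{sec:sketch}. Section~\ref{sec:lower} states the lower bounds. Complete proofs are in the Appendix.

\subsection{Related work}

\paragraph{Regression with oblivious corruptions.}
Consistent offline estimators were obtained in~\cite{TJSO,BJKK,SBRJ}. For Gaussian designs, d'Orsi, Novikov and Steurer~\cite{DNS} showed that the Huber estimator reaches the rate $\sigma^2d/(\alpha^2n)$ once $n$ is of order $d/\alpha^2$. Their bound has no term in $D$, but the estimator stores the whole sample. In the online setting, Norman, Weinberger and Levy~\cite{NWL} treat general centred features. They obtain a fast rate when the covariance is positive definite and the standard slow rate otherwise.

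\paragraph{SGD on the absolute and quantile losses.}
The closest work is~\cite{PF}. Since then, Shen, Xia and Zhou~\cite{SXZ} have obtained the optimal rate, with geometric forgetting of the initial point, for well-conditioned Gaussian features. Their step sizes and their bounds depend on the extreme eigenvalues of $H$. Zhang, Huo, Chen and Xie~\cite{ZHCX}, following Gadat and Panloup~\cite{GP}, prove moment bounds for locally strongly convex objectives and apply them to robust and quantile regression. For decreasing steps these two works recover the asymptotic variance of~\cite{PJ}, with remainders that depend on the local strong convexity. Wei, Li, Wang and Wu~\cite{WLWW} study quantile regression with constant steps. Their contraction rate is proportional to $\mu$, and they control the bias by letting the step size vanish with $n$. The works~\cite{SXZ,ZHCX,WLWW} allow the noise to depend on $x$, which we do not. To our knowledge, no earlier $O(1/n)$ bound for SGD on the $\ell_1$ loss is independent of $\mu$.

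\paragraph{Least-squares stochastic approximation.}
The result of~\cite{BM} was extended to infinite dimension in~\cite{DB}. Zou, Wu, Braverman, Gu and Kakade~\cite{ZWBGK} gave sharp bounds in terms of the whole spectrum of $H$. The form of our Theorem~\ref{th:const} is modelled on theirs.

\paragraph{Reflection couplings.}
Coupling by reflection is due to Lindvall and Rogers~\cite{LR}. Eberle~\cite{Eb}, and Eberle and Majka~\cite{EM} in discrete time, derive contraction rates from it by designing a suitable concave distance. We borrow this idea, together with the splitting of a kernel into two parts~\cite{Nu}. We apply them to the chain and its own mirror image, one eigendirection at a time.

\section{Problem formulation}\label{sec:setup}

We observe i.i.d.\ pairs $(x_i,y_i)_{i\ge1}$ that satisfy the following assumptions.
\begin{enumerate}[leftmargin=12mm,label=(\textbf{A.\arabic*}),ref=A.\arabic*]
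\item\label{as:model} \textbf{Linear model.} We have $y=\ps{x}{\theta^*}+\xi$, where the total noise $\xi$ is independent of $x$.
\item\label{as:x} \textbf{Symmetric features.} We have $x=\sum_{j=1}^d\sqrt{\lambda_j}Z_je_j$, where $(e_j)$ is an orthonormal basis and $\lambda_j>0$. The $Z_j$ are independent, with unit variance and even log-concave densities.
\item\label{as:noise} \textbf{Mass near zero.} There are $\alpha\in(0,1]$ and $\sigma\ge0$ such that $\PP(|\xi|\le v)\ge\frac\alpha2\min(1,v/\sigma)$ for all $v>0$. The minimum is $1$ if $\sigma=0$.
\end{enumerate}
The covariance is $H=\sum_j\lambda_je_je_j^\top$, and $R$, $D$, $\mu$ are as in the introduction. We write $v_j=\ps{v}{e_j}$ and $\|v\|_H^2=\ps{v}{Hv}$. The algorithm, which does not know the basis, is
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}+\gamma_t\sgn(y_t-\ps{x_t}{\theta_{t-1}})\,x_t,\qquad
\bar\theta_n=\frac1n\sum_{t=0}^{n-1}\theta_t,
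\end{equation}
with $\theta_0$ deterministic and $\sgn(0)=1$.

These assumptions contain those of~\cite{PF}. Every Gaussian $\N(0,H)$ with $H$ positive definite satisfies (\ref{as:x}). If $\xi=\varepsilon+b$ and $\phi_\sigma$ is the density of $\varepsilon$, then
\[
\PP(|\xi|\le v)=\E\int_{-v}^v\phi_\sigma(t)\,e^{-b^2/2\sigma^2}\cosh(tb/\sigma^2)\,dt\ge\E\big[e^{-b^2/2\sigma^2}\big]\,\PP(|\varepsilon|\le v).
\]
Hence (\ref{as:noise}) holds with $\alpha=1-\tilde\eta$. The noise may be asymmetric and need not have any moment.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $C_p$ depends only on $p$. For a real random variable $X$ we write $\|X\|_p=(\E|X|^p)^{1/p}$.

\section{Symmetries and structure of the recursion}\label{sec:structure}

The error $\delta_t=\theta_t-\theta^*$ is a Markov chain. At time $t$ it moves from $\delta$ to $\delta+\gamma_tg(\delta)$, where $g(\delta)=\sgn(\xi-\ps{x}{\delta})\,x$. Let $S_j$ be the reflection that changes the sign of coordinate $j$. The three lemmas of this section assume (\ref{as:model}, \ref{as:x}, \ref{as:noise}). The first one identifies the law of an increment.

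\begin{lemma}\label{lem:law}
Let $\omega(t)=\PP(\xi\ge t)+\PP(\xi<-t)$. This function is non-increasing, takes values in $[0,2]$ and satisfies $\omega(0)=1$. The law of $g(\delta)$ has density $\omega(\ps{\cdot}{\delta})$ with respect to the law of $x$. Moreover $g(S_j\delta)$ has the law of $S_jg(\delta)$.
\end{lemma}

The dynamics therefore commutes with every $S_j$, whatever the corruption. This is why a constant step size creates no asymptotic bias. Next, every coordinate is pulled towards zero at a speed proportional to its own eigenvalue.

\begin{lemma}\label{lem:drift}
Let $c_0=1/200$. If $\delta_j=0$ then $\E g_j(\delta)=0$. Otherwise
\[
\frac{c_0\alpha\lambda_j|\delta_j|}{\sigma+\|\delta\|_H}\le-\sgn(\delta_j)\,\E g_j(\delta)\le\sqrt{\lambda_j}.
\]
\end{lemma}

The true drift may be far larger than this lower bound, so the recursion need not be close to a linear one. The following lemma is our substitute for linearity.

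\begin{lemma}\label{lem:reflect}
Fix $j$. There are functions $(W_h)_{h>0}$ on $\R^d$, non-decreasing in $h$, with $|\delta_j|\le W_h(\delta)\le C(|\delta_j|+h)$, and a universal $c_1>0$, such that the following holds. Let $\gamma>0$ and $h=\gamma\sqrt{\lambda_j}$, and let $P(\delta,\cdot)$ be the law of $\delta+\gamma g(\delta)$. Then $P=K+Q$ for two non-negative kernels such that:
\begin{enumerate}[label=(\roman*)]
\item every measure $K(\delta,\cdot)$ is invariant under $S_j$;
\item $QW_h(\delta)\le e^{-c_1\kappa}W_h(\delta)$ whenever $\kappa\in[0,1]$ and $\kappa(\sigma+\|\delta\|_H)\le c_0\alpha\gamma\lambda_j$.
\end{enumerate}
\end{lemma}

After a step drawn from $K$, the sign of coordinate $j$ is forgotten, and this coordinate has mean zero at all later times. Only $Q$ carries correlations, and $Q$ contracts at a rate proportional to $\lambda_j$.

\section{Convergence guarantees}\label{sec:main}

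For $\rho>0$, define the effective dimension and the bias at level $\rho$ by
\[
d(\rho)=\sum_j\min\Big(1,\frac{\lambda_j}{\rho}\Big)^2,\qquad
\mathcal B(\rho)=\sum_j\lambda_j\ps{\theta_0-\theta^*}{e_j}^2\min\Big(1,\frac{\rho}{\lambda_j}\Big)^2.
\]
They satisfy $d(\rho)\le\min(d,R^2/\rho)$ and $\mathcal B(\rho)\le\rho D^2$.

\begin{theorem}\label{th:const}
Assume (\ref{as:model}, \ref{as:x}, \ref{as:noise}) and run~\eqref{eq:sgd} with any constant step size $\gamma>0$. Set $s=\sigma+\gamma R^2/\alpha$ and $\rho=s/(\alpha\gamma n)$. For every $n\ge1$,
\[
\risk\le C\Big(\frac{s^2d(\rho)}{\alpha^2n}+\mathcal B(\rho)+\frac{D^4}{\alpha^2\gamma^2n^2}\Big)
\le C\Big(\frac{s^2d}{\alpha^2n}+\frac{sD^2}{\alpha\gamma n}+\frac{D^4}{\alpha^2\gamma^2n^2}\Big).
\]
\end{theorem}

Up to a factor $4$, $d(\rho)$ equals $\tr[H^2(H+\rho I)^{-2}]$ and $\mathcal B(\rho)$ equals $\rho^2\|(H+\rho I)^{-1}\delta_0\|_H^2$. The first two terms are thus the variance and the bias of fixed-design ridge regression with penalty $\rho$, noise level $s$ and $\alpha^2n$ samples. The third term accounts for the time needed to travel from $\theta_0$ with gradients of bounded size. There is no stability condition on $\gamma$: a large step only raises the noise level from $\sigma$ to $s$.

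The first bound involves the spectrum but not the ambient dimension. For example, let $\lambda_j\le j^{-a}$ with $a>1$, and fix $\sigma>0$, $\alpha$ and $D$. Then $\gamma=n^{-1/(a+1)}$ gives the rate $n^{-a/(a+1)}$ uniformly in $d$, as for least squares~\cite{DB}.

\begin{corollary}\label{cor:tuned}
Let $\gamma^*=\dfrac{\alpha\sigma}{R^2}+\dfrac{D}{R\sqrt n}$. In the setting of Theorem~\ref{th:const}, if $\gamma^*\le\gamma\le2\gamma^*$, then
\[
\risk\le C\,\frac{\sigma^2d+R^2D^2}{\alpha^2n}.
\]
\end{corollary}

Since $2R^2D^2\le D^4/\gamma_0^2+\gamma_0^2R^4$, this is dominated by the first three terms of~\eqref{eq:PF} even for the best $\gamma_0$. The logarithms and the term in $\mu$ have disappeared, and the bound has the form conjectured in~\cite{PF}.

The step $\gamma^*$ depends on unknown quantities. For Gaussian features it can be found by hold-out validation, in one pass over $3n$ samples and with memory $O(d\ln n)$. On the first $n$ samples compute $\hat\gamma=\min_{i\le n}|y_i-\ps{x_i}{\theta_0}|/\|x_1\|^2$. On the next $n$, run~\eqref{eq:sgd} in parallel with the constant steps $0$ and $2^k\hat\gamma$, for all integers $|k|\le5\log_2n$. Let $\hat\theta$ be the average with the smallest $\ell_1$ loss on the last $n$ samples.

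\begin{corollary}\label{cor:free}
Assume (\ref{as:model}, \ref{as:x}, \ref{as:noise}) with Gaussian features, $n\ge16$ and $\alpha^2n\ge C\ln\ln n$. With probability at least $0.9$,
\[
\|\hat\theta-\theta^*\|_H^2\le C\,\frac{\sigma^2(d+\ln\ln n)+R^2D^2}{\alpha^2n}.
\]
\end{corollary}

We now return to the schedule of~\cite{PF}.

\begin{theorem}\label{th:decay}
Assume (\ref{as:model}, \ref{as:x}, \ref{as:noise}) and run~\eqref{eq:sgd} with $\gamma_t=\gamma_0/\sqrt t$, for any $\gamma_0>0$. Set $\Delta^2=D^2+\gamma_0^2R^2\ln^2(en)$. For every $n\ge1$,
\[
\risk\le C\bigg(\frac{\sigma^2d}{\alpha^2n}
+\frac{\Delta^4}{\alpha^2\gamma_0^2n}\min\Big(1,\frac{\Delta^2}{\alpha^2\gamma_0^2\mu n}\Big)
+\frac{\sigma\Delta^2}{\alpha\gamma_0\sqrt n}\min\Big(1,\frac{\sigma}{\alpha\gamma_0\mu\sqrt n}\Big)^3\bigg).
\]
\end{theorem}

One recovers~\eqref{eq:PF} by replacing the first minimum with $1$ and lowering the exponent $3$ to $2$. For a fixed problem the last two terms are $\tilde O(1/n^2)$. Hence neither $\theta_0$ nor $\gamma_0^2R^4$ contributes at order $1/n$, and in this sense both conjectures of~\cite{PF} hold for their own schedule. The gain on the $D^4$ term cannot be uniform in $\mu$, as Section~\ref{sec:lower} shows. Our constants are universal but not sharp; the exact leading constant is the subject of~\cite{PJ,GP,ZHCX}.

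\section{Sketch of proof}\label{sec:sketch}

Both theorems come from one bound. It holds for all \emph{admissible} step sizes, meaning that $\gamma_t$ is non-increasing and $\sqrt t\,\gamma_t$ is non-decreasing. We first bound the size of each coordinate of $\delta_t$ (Lemma~\ref{lem:moments}), then its correlations in time (Lemma~\ref{lem:cov}), and finally we sum over dyadic blocks (Lemma~\ref{lem:master}). These lemmas assume (\ref{as:model}, \ref{as:x}, \ref{as:noise}) and admissible step sizes.

Let $r_t=\|\delta_t\|_H$. For $t\ge1$ define the deterministic quantities
\[
G_t=\sum_{i=1}^t\gamma_i^2,\qquad
s_t=\sigma+\frac{D^2+R^2G_t}{\alpha t\gamma_t},\qquad
\rho_t=\frac{s_t}{\alpha t\gamma_t}.
\]
Fix a coordinate $j$, which we omit from the notation. Write $\lambda=\lambda_j$, $u_t=\ps{\delta_t}{e_j}$, $\bar u_n=\frac1n\sum_{t<n}u_t$ and
\[
h_t=\gamma_t\sqrt\lambda,\qquad q_t^2=u_0^2+\lambda G_t,\qquad
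\vartheta_t=\min\Big(1,\frac{\rho_t}{\lambda}\Big),\qquad
X_t=q_t\vartheta_t^3+h_t\sqrt{t\vartheta_t}.
\]
The number $t\vartheta_t$ plays the role of the memory length of the coordinate at time $t$.

\begin{lemma}\label{lem:moments}
For all $p\ge2$ and $t\ge1$, we have $\|r_{t-1}\|_p\le C_ps_t$ and $\|u_t\|_p\le C_pX_t$.
\end{lemma}

The difficulty is that the drift in Lemma~\ref{lem:drift} weakens when $r_t$ is large, while $r_t$ depends on all the coordinates. A last-exit argument bounds each $\|u_t\|_p$ by the \emph{square root} of the past values of $\|s_{i+1}+r_i\|_p$, times a deterministic factor. Summing over the coordinates gives an inequality that closes by induction.

\begin{lemma}\label{lem:cov}
For $1\le m<t\le2m$,
\[
|\E[u_mu_t]|\le CX_m^2\min\Big(1,\frac{m\rho_m}{\lambda(t-m)}\Big)^2.
\]
\end{lemma}

This follows from Lemma~\ref{lem:reflect}, since only the trajectories that use $Q$ at every step between $m$ and $t$ contribute. A general mixing bound for the chain would be governed by $\mu$. Here each coordinate decorrelates at its own speed, although it interacts with slower ones.

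\begin{lemma}\label{lem:master}
Let $\mathcal D_n=\{1,2,4,\dots\}\cap[1,n]$. For every $n\ge1$,
\[
\|\bar u_n\|_2\le\frac Cn\sum_{m\in\mathcal D_n}\big(m\,q_m\vartheta_m^3+m^{3/2}h_m\vartheta_m\big).
\]
\end{lemma}

The theorems are obtained by evaluating these sums, squaring, multiplying by $\lambda_j$ and adding over $j$.

\section{Lower bounds}\label{sec:lower}

The bounds above are attained in the model of~\cite{PF}, by an adversary that uses very large outliers. Let $x\sim\N(0,H)$ and $\xi=\varepsilon+b$ with $\sigma>0$. Let $b=0$ with probability $\alpha\le1/2$ and $b=B$ otherwise. Then (\ref{as:noise}) holds for every $B$. Write $\mathcal R_n=\lim_{B\to\infty}\risk$.

\begin{theorem}\label{th:lower}
In this model the following holds.
\begin{enumerate}[label=(\alph*)]
\item Let the step size be a constant $\gamma\le\alpha\sigma/R^2$, and let $s,\rho$ be as in Theorem~\ref{th:const}. For every $H$, $\theta_0$ and $n\ge2$,
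\[
\mathcal R_n\ge c\Big(\frac{s^2d(\rho)}{\alpha^2n}+\mathcal B(\rho)\Big).
\]
\item Let the step sizes be non-increasing, and let $\theta_0-\theta^*$ be an eigenvector of $H$ with eigenvalue $\lambda\le\sigma/(2\alpha\gamma_1)$. Let $\tau$ be the number of integers $t\ge0$ such that $2\alpha\lambda\sum_{i=1}^t\gamma_i\le\max(\sigma,\sqrt\lambda D)$. For every $n\ge1$,
\[
\mathcal R_n\ge\frac{\lambda D^2}{4}\min\Big(1,\frac\tau n\Big)^2.
\]
\end{enumerate}
\end{theorem}

For these step sizes, part (a) matches the first two terms of Theorem~\ref{th:const} on every instance. With a constant step, $\tau\ge D/(2\alpha\gamma\sqrt\lambda)$. In the setting of (b), the third term is therefore matched as soon as it is below the initial error $\lambda D^2$.

With $\gamma_t=\gamma_0/\sqrt t$ we have $\tau\ge\max(\sigma^2,\lambda D^2)/(4\alpha\gamma_0\lambda)^2$. For $\lambda=\mu$ and $n\ge\tau$, part (b) matches both $1/n^2$ terms of Theorem~\ref{th:decay}, with $D$ in place of $\Delta$. If $n\ge D^2/(8\alpha\gamma_0\sigma)$ we may instead take $\lambda=\max\{\sigma/(4\alpha\gamma_0\sqrt n),\,D^2/(16\alpha^2\gamma_0^2n)\}$. Then $\tau\ge n$ and
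\[
\mathcal R_n\ge\max\Big(\frac{\sigma D^2}{16\alpha\gamma_0\sqrt n},\ \frac{D^4}{64\alpha^2\gamma_0^2n}\Big).
\]
No analysis of this schedule can therefore give an $O(1/n)$ bound that is independent of $\mu$.

\section{Conclusion}

With a constant step size, averaged SGD on the $\ell_1$ loss inherits the guarantees known for least squares, with $\alpha^2n$ in place of $n$ and for any conditioning. The $1/\sqrt n$ schedule does not. Our proof uses the invariance of the features under each reflection $S_j$. We do not know whether Corollary~\ref{cor:tuned} holds for log-concave features that are only centrally symmetric. It would also be interesting to know whether momentum speeds up the decay of the bias for this loss.

\appendix

\section{Higher-order moment bounds}\label{app:moments}

Here we prove Lemma~\ref{lem:moments}. The proof uses Lemma~\ref{lem:drift}, which is established independently in Appendix~\ref{app:structure}.

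\paragraph{Preliminaries.}
We use the following standard facts throughout the Appendix \cite[Section~5]{LV}. A real log-concave variable $Z$ with mean zero and unit variance has density at most $1$ and satisfies $\|Z\|_p\le C_p$. Sums of independent log-concave variables are log-concave. An even log-concave density is non-increasing on $\R_+$.

For admissible steps and $1\le t\le t'\le32t$, we have $\gamma_t/\sqrt{32}\le\gamma_{t'}\le\gamma_t$ and $G_t\le G_{t'}\le32G_t$. Hence each of the sequences $\gamma,G,s,\rho,h,q,\vartheta,X$ changes by at most a universal factor between $t$ and $t'$. We use this without further mention. Since $G_t\ge t\gamma_t^2$, we also have
\begin{equation}\label{eq:basic}
s_t\ge\gamma_tR^2/\alpha,\qquad t\rho_t\ge\lambda,\qquad t\vartheta_t\ge1,\qquad h_t\le X_t.
\end{equation}

Define the random contraction rates and their sums
\[
\kappa_i=\frac{c_0\alpha\gamma_{i+1}\lambda}{s_{i+1}+r_i},\qquad A_{m,t}=\sum_{i=m}^{t-1}\kappa_i.
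\]
By~\eqref{eq:basic}, $0<\kappa_i\le1$. For $m<t$, the inequality between harmonic and arithmetic means gives $A_{m,t}^{-1}\le\sum_{i=m}^{t-1}(s_{i+1}+r_i)/(c_0\alpha\gamma_t\lambda(t-m)^2)$. Therefore
\begin{equation}\label{eq:clock}
\|A_{m,t}^{-1}\|_p\le\frac{\max_{m\le i<t}\|s_{i+1}+r_i\|_p}{c_0\alpha\gamma_t\lambda(t-m)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Write the Doob decomposition $u_{i+1}=u_i-\beta_i+M_{i+1}-M_i$. By Lemma~\ref{lem:drift}, $\beta_i$ has the sign of $u_i$ and $\kappa_i|u_i|\le|\beta_i|\le h_{i+1}$. Since $|g_j|=\sqrt\lambda|Z_j|$, we have $\|M_i-M_{i-1}\|_p\le C_ph_i$. For $m<t$ let
\[
V_{m,t}=h_{m+1}+\max_{m\le i\le t}|M_t-M_i|.
\]
Both $V_{m,t}$ and $A_{m,t}$ are non-increasing in $m$. The Burkholder--Davis--Gundy and Minkowski inequalities give, for $p\ge2$,
\begin{equation}\label{eq:bdg}
\|V_{m,t}\|_p\le C_p\Big(\sum_{i=m+1}^th_i^2\Big)^{1/2}.
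\end{equation}

\medskip\noindent\textbf{A pathwise bound.}
We claim that for $0\le k<t$,
\begin{equation}\label{eq:path}
|u_t|\le\frac{2|u_k|}{1+A_{k,t}}+4\max_{k\le m<t}\frac{V_{m,t}}{1+A_{m,t}}.
\end{equation}
The two signs are treated alike, so assume $u_t=2z>0$. Let $m$ be the smallest index in $[k,t]$ such that $u_i>z$ for all $i\in[m,t]$. Summing the recursion gives
\[
2z\le u_m-zA_{m,t}+M_t-M_m.
\]
If $m=k$, then $z(1+A_{k,t})\le|u_k|+V_{k,t}$. If $m>k$, then $u_{m-1}\le z$, so $u_m\le z+h_m+M_m-M_{m-1}$ and $z(1+A_{m,t})\le V_{m-1,t}$. Moreover $1+A_{m-1,t}\le2(1+A_{m,t})$ because $\kappa_{m-1}\le1$. In both cases~\eqref{eq:path} follows.

Taking $k=0$ and dropping the denominators gives the crude bound
\begin{equation}\label{eq:crude}
\|u_i\|_p\le C_pq_t\qquad\text{for }0\le i\le t.
\end{equation}

\medskip\noindent\textbf{Restarting at time $t/2$.}
Let $t\ge1$, $k=\lfloor t/2\rfloor$ and
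\[
N=\max_{k\le i<t}\|s_{i+1}+r_i\|_p,\qquad\hat\rho=\frac{N}{\alpha t\gamma_t}.
\]
These numbers are finite and do not depend on $j$. We use $(1+A)^{-1}\le\min(1,A^{-3/4})$, H\"older's inequality with $\frac1p=\frac1{4p}+\frac3{4p}$, and~\eqref{eq:clock}. For any random variable $V$ and any $k\le m<t$, they give
\[
\Big\|\frac V{1+A_{m,t}}\Big\|_p\le\|V\|_{4p}\min\big(1,\|A_{m,t}^{-1}\|_p\big)^{3/4}
\le C\|V\|_{4p}\min\Big(1,\frac{t\hat\rho}{\lambda(t-m)}\Big)^{3/4}.
\]
Group the indices $m$ in~\eqref{eq:path} according to the power of two $\ell$ with $\ell\le t-m<2\ell$. On such a group the ratio is at most $V_{\max(k,t-2\ell),t}/(1+A_{t-\ell,t})$. By~\eqref{eq:bdg}, this numerator has $L^{4p}$ norm at most $C_ph_t\sqrt\ell$. By Lemma~\ref{lem:sums}, the maximum in~\eqref{eq:path} thus has $L^p$ norm at most
\[
C_ph_t\sum_{\ell\in\mathcal D_t}\sqrt\ell\,\min\Big(1,\frac{t\hat\rho}{\lambda\ell}\Big)^{3/4}\le C_ph_t\sqrt{t\min(1,\hat\rho/\lambda)}.
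\]
We have shown that
\begin{equation}\label{eq:restart}
\|u_t\|_p\le C_p\Big(\|u_{\lfloor t/2\rfloor}\|_{4p}\min(1,\hat\rho/\lambda)^{3/4}+h_t\sqrt{t\min(1,\hat\rho/\lambda)}\Big).
\end{equation}

\medskip\noindent\textbf{Bound on $r_t$.}
By~\eqref{eq:crude} and~\eqref{eq:restart},
\[
\lambda\|u_t\|_p^2\le C_p\hat\rho\,(q_t^2+th_t^2)\le2C_p\hat\rho\,q_t^2.
\]
The $q_t^2$ add up over the coordinates to $D^2+R^2G_t$. The triangle inequality in $L^{p/2}$ then gives
\[
\|r_t\|_p^2\le C_p\hat\rho\,(D^2+R^2G_t)\le C_pNs_t.
\]
Let $v_t=\|r_t\|_p/s_{t+1}$. The last display implies $v_t^2\le C_p'(1+\max_{i<t}v_i)$ for some $C_p'\ge1$. Also $v_0\le1$, since $r_0\le RD\le(D^2+R^2\gamma_1^2)/(2\gamma_1)\le s_1$. By induction $v_t\le2C_p'$ for all $t$, which is the first claim.

\medskip\noindent\textbf{Bound on $u_t$.}
We now know that $\hat\rho\le C_p\rho_t$. Hence~\eqref{eq:restart} becomes, for all $p\ge2$,
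\[
\|u_t\|_p\le C_p\big(\vartheta_t^{3/4}\|u_{\lfloor t/2\rfloor}\|_{4p}+h_t\sqrt{t\vartheta_t}\big).
\]
For $t\ge16$, apply this four times and bound $\|u_{\lfloor t/16\rfloor}\|_{256p}$ by~\eqref{eq:crude}. This gives $\|u_t\|_p\le C_pX_t$. For $t<16$ we have $\vartheta_t\ge1/16$ by~\eqref{eq:basic}, and~\eqref{eq:crude} suffices.
\end{proof}

\section{General results on one step of the recursion}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
The properties of $\omega$ are clear from its definition. For a bounded measurable $\Psi$,
\[
\E\Psi(g(\delta))=\E[\Psi(x)\one\{\xi\ge\ps{x}{\delta}\}]+\E[\Psi(-x)\one\{\xi<\ps{x}{\delta}\}].
\]
Replace $x$ by $-x$ in the second term and integrate over $\xi$. The result is $\E[\Psi(x)\omega(\ps{x}{\delta})]$. For the last claim, replace $x$ by $S_jx$, which has the same law, in the definition of $g(S_j\delta)$.
\end{proof}

In the next two proofs we write $\lambda=\lambda_j$ and $Z=Z_j$, and $\phi$ is the density of $Z$. We also set $x_\perp=x-x_je_j$ and $J=\ps{x_\perp}{\delta}$. Since $\phi\le1$, we have $\PP(Z\ge1/4)\ge1/4$.

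\begin{proof}[Proof of Lemma~\ref{lem:drift}]
By Lemma~\ref{lem:law}, $\E g_j(S_j\delta)=-\E g_j(\delta)$. We may thus assume $\delta_j>0$. Let $r=\|\delta\|_H$. Averaging $x_j\sgn(\xi-J-x_j\delta_j)$ over the sign of $x_j$ gives
\[
-\E g_j(\delta)=\E\big[|x_j|\,\one\{|\xi-J|\le|x_j|\delta_j\}\big],
\]
since ties have probability zero. This is at most $\sqrt\lambda$.

For the lower bound, fix $v>0$ and let $U$ be uniform on $[-1,1]$ and independent of $J$. The variable $J$ is zero or has an even log-concave density. Hence the superlevel sets of $t\mapsto\PP(|t-J|\le v)$ are intervals centred at zero. For every such interval $I$, (\ref{as:noise}) gives $\PP(\xi\in I)\ge\frac\alpha2\PP(\sigma U\in I)$. Integrating over the levels,
\[
\PP(|\xi-J|\le v)\ge\frac\alpha2\PP(|\sigma U-J|\le v)\ge\frac{3\alpha}{8}\min\Big(1,\frac{v}{2(\sigma+r)}\Big).
\]
For the last step, note that $\sigma U-J$ is also zero or has an even log-concave density. So $v\mapsto\PP(|\sigma U-J|\le v)$ is concave on $\R_+$, and by Chebyshev's inequality it is at least $3/4$ at $v=2(\sigma+r)$.

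We apply this with $v=\sqrt\lambda|Z|\delta_j$, conditionally on $Z$. As $\sqrt\lambda\delta_j\le\sigma+r$, we obtain
\[
-\E g_j(\delta)\ge\frac{3\alpha}{8}\,\frac{\lambda\delta_j}{\sigma+r}\,\E\big[|Z|\min(1,|Z|/2)\big].
\]
The last expectation is at least $\frac12\cdot\frac14\cdot\frac18$, and $3/512\ge c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
Let $z_0\in(0,1]$ and $L\ge1$ be universal constants, chosen below. For $z\ge0$ set
\[
f(z)=\frac z{1+z},\qquad w(z)=L+z+f(z)+3\cdot\one\{z<z_0\},\qquad W_h(\delta)=h\,w(|\delta_j|/h).
\]
The bounds on $W_h$ are immediate. It is non-decreasing in $h$ because $w(z)/z$ is non-increasing.

By Lemma~\ref{lem:law} it suffices to treat $\delta_j\ge0$, and to set $K(\delta,\cdot)=K(S_j\delta,\cdot)$ otherwise. Let $z=\delta_j/h$ and $\zeta=g_j(\delta)/\sqrt\lambda$. The new $j$-th coordinate is $h(z+\zeta)$. Define
\[
Y=|z+\zeta|,\qquad\psi(z)=\E(Z-z)_+,\qquad\chi(z)=\PP(z<Z\le2z),\qquad\varpi(z)=(1+z)^{-3}.
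\]

\medskip\noindent\textbf{The symmetric part.}
Describe the next state by $y=z+\zeta$ and $g_\perp=g-g_je_j$. In these variables $S_j$ acts by $y\mapsto-y$. Let $\nu$ be the law of $x_\perp$. By Lemma~\ref{lem:law}, the law of $(y,g_\perp)$ is
\[
\omega\big(\sqrt\lambda(y-z)\delta_j+\ps{g_\perp}{\delta}\big)\,\phi(y-z)\,dy\,\nu(dg_\perp).
\]
If $|y|\le z$ and $\ps{g_\perp}{\delta}\le0$, the argument of $\omega$ is non-positive, so the first factor is at least $1$. Moreover $\phi(y-z)\ge\phi(|y|+z)$. The law therefore dominates the measure
\[
\one\{|y|\le z,\ \ps{g_\perp}{\delta}\le0\}\,\phi(|y|+z)\,dy\,\nu(dg_\perp),
\]
which we take as $K(\delta,\cdot)$. It is invariant under $y\mapsto-y$, which gives (i). Its mass is $2\chi(z)\PP(J\le0)\ge\chi(z)$. With $Q=P-K$, and since $w\ge L$,
\begin{equation}\label{eq:Qw}
QW_h(\delta)/h\le\E w(Y)-L\chi(z).
\end{equation}

\medskip\noindent\textbf{The drift of $w$.}
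We have $|\zeta|=|Z|$. The density of $\zeta$ is $\phi(v)\,\E\omega(\sqrt\lambda v\delta_j+J)$, where the second factor is non-increasing in $v$ and at most $2$. We bound the three non-constant parts of $w$ in turn.

First, Lemma~\ref{lem:drift} gives $\E\zeta\le-\kappa z$. Hence
\[
\E Y=z+\E\zeta+2\E(z+\zeta)_-\le z-\kappa z+4\psi(z).
\]

Second, given $|\zeta|=v$, the value $-v$ is at least as likely as $v$, and $|z-v|\le z+v$. As $f$ is increasing, $\E f(Y)\le\E f(|z+Z|)$. Extend $f$ to a concave function on $\R$ by $f(y)=y$ for $y<0$, so that $f(|y|)\le f(y)+2y_-$. The quantity $f(z+Z)-f(z)-f'(z)Z$ is non-positive. When $Z\ge1/4$ it equals
\[
-\frac{Z^2}{(1+z)^2(1+z+Z)}\le-\frac{\varpi(z)}{20}.
\]
It follows that
\[
\E f(Y)\le f(z)-\varpi(z)/80+2\psi(z).
\]

Third, monotonicity and unit variance give $\phi(y)\le\min(1,\frac32|y|^{-3})$. Thus, for a universal $C_1\ge1$,
\[
\PP(Y<z_0)\le2\PP(|z+Z|<z_0)\le C_1z_0\,\varpi(z).
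\]

\medskip\noindent\textbf{Choice of the constants.}
Take $z_0=1/(720C_1)$. Inserting the three bounds in~\eqref{eq:Qw} gives
\[
QW_h(\delta)/h-w(z)\le-\kappa z-\frac{\varpi(z)}{120}+\big[6\psi(z)-3\cdot\one\{z<z_0\}-L\chi(z)\big].
\]
For $z<z_0$ the bracket is non-positive, because $\psi\le1/2$. For $z\ge z_0$, Lemma~\ref{lem:overshoot} provides a universal $L$ for which it is at most $\varpi(z)/240$. Since $\kappa\le1$, in both cases
\[
QW_h(\delta)/h-w(z)\le-\kappa\big(z+\varpi(z)/240\big)\le-c\kappa(1+z)\le-c_1\kappa\,w(z).
\]
This proves (ii).
\end{proof}

\section{Proof of the convergence guarantees}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $P_i=K_i+Q_i$ be the decomposition of Lemma~\ref{lem:reflect} for the step $\gamma_i$, and let $u$ be the function $\delta\mapsto\delta_j$. Call a function $\Psi$ of at most linear growth \emph{odd} if $\Psi\circ S_j=-\Psi$. By Lemma~\ref{lem:law}, $P_i$ maps odd functions to odd functions. By Lemma~\ref{lem:reflect}(i), $K_i$ maps them to zero. Since $u$ is odd,
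\[
P_{m+1}\cdots P_tu=Q_{m+1}\cdots Q_tu.
\]
We realise the chain as follows, which does not change its law. At step $i$ we select $K_i(\delta_{i-1},\cdot)$ or $Q_i(\delta_{i-1},\cdot)$ with probability equal to its mass, and we draw $\delta_i$ from the selected measure, normalised. Let $\Omega_i$ be the event that $Q$ is selected at all steps $m+1,\dots,i$. The last display gives $\E[u_mu_t]=\E[u_mu_t\one_{\Omega_t}]$.

Apply Lemma~\ref{lem:reflect}(ii) at step $i+1$ with $\kappa=\kappa_i$, and recall that $W_h$ is non-decreasing in $h$. This shows that
\[
\one_{\Omega_i}\,e^{c_1A_{m,i}}\,W_{h_{i+1}}(\delta_i),\qquad i\ge m,
\]
is a supermartingale. By Lemma~\ref{lem:moments} and~\eqref{eq:basic},
\[
\E\big[|u_mu_t|\one_{\Omega_t}e^{c_1A_{m,t}}\big]\le\E\big[|u_m|W_{h_{m+1}}(\delta_m)\big]\le CX_m^2.
\]
Next, \eqref{eq:clock} and Lemma~\ref{lem:moments} give $\|A_{m,t}^{-1}\|_8\le Cm\rho_m/(\lambda(t-m))$. As $e^{-c_1A}\le\min(1,CA^{-4})$,
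\[
\E\big[|u_mu_t|e^{-c_1A_{m,t}}\big]\le\|u_m\|_4\|u_t\|_4\big\|e^{-c_1A_{m,t}}\big\|_2
\le CX_m^2\min\Big(1,\frac{m\rho_m}{\lambda(t-m)}\Big)^4.
\]
By the Cauchy--Schwarz inequality, $\E[|u_mu_t|\one_{\Omega_t}]$ is at most the geometric mean of the last two displays.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
For $m\in\mathcal D_n$ let $I_m=\{t:m\le t<\min(2m,n)\}$. By Lemmas~\ref{lem:moments} and~\ref{lem:cov}, and since $m\vartheta_m\ge1$,
\[
\E\Big(\sum_{t\in I_m}u_t\Big)^2\le CmX_m^2\bigg(1+\sum_{\ell=1}^{m}\min\Big(1,\frac{m\rho_m}{\lambda\ell}\Big)^2\bigg)\le Cm^2\vartheta_mX_m^2.
\]
The blocks $I_m$ partition $\{1,\dots,n-1\}$. Hence $n\|\bar u_n\|_2\le|u_0|+C\sum_{m\in\mathcal D_n}m\sqrt{\vartheta_m}X_m$. We conclude using the definition of $X_m$ and the facts $\vartheta_m\le1$, $\vartheta_1=1$ and $|u_0|\le q_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:const}]
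Let $T=n\rho/\lambda$ and $T'=D/(\alpha\gamma\sqrt\lambda)$. Then $\rho_m/\lambda=T/m+(T'/m)^2$, so
\[
\vartheta_m\le\min(1,T/m)+\min(1,T'/m)^2.
\]
Also $q_m\le|u_0|+h_m\sqrt m$. Lemmas~\ref{lem:master} and~\ref{lem:sums} give
\begin{align*}
\|\bar u_n\|_2&\le\frac Cn\sum_{m\in\mathcal D_n}\big(|u_0|\,m\,\vartheta_m^3+\gamma\sqrt\lambda\,m^{3/2}\vartheta_m\big)\\
&\le C|u_0|\Big[\min\Big(1,\frac\rho\lambda\Big)+\frac{T'}n\Big]
+C\gamma\sqrt{\lambda n}\Big[\min\Big(1,\frac\rho\lambda\Big)+\min\Big(1,\frac{T'}n\Big)^{3/2}\Big].
\end{align*}
Square, multiply by $\lambda=\lambda_j$ and add over $j$. Up to constants, the first three terms contribute
\[
\mathcal B(\rho),\qquad\mathcal I:=\frac{D^4}{\alpha^2\gamma^2n^2},\qquad\mathcal V:=n\gamma^2\rho^2d(\rho)=\frac{s^2d(\rho)}{\alpha^2n}.
\]
The fourth contributes $\sum_jn\gamma^2\lambda_j^2\min(1,T'_j/n)^3$. In this sum, the indices with $\lambda_j\le\rho$ give at most $\mathcal V$. Let $k$ be the number of other indices. Then $k\le d(\rho)\le R^2/\rho\le\alpha^2n$. By the Cauchy--Schwarz inequality and $R^2\le\alpha s/\gamma$, these indices give at most
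\[
\frac{D^3}{\alpha^3\gamma n^2}\sum_{\lambda_j>\rho}\sqrt{\lambda_j}
\le\frac{D^3R\sqrt k}{\alpha^3\gamma n^2}
\le\mathcal I^{3/4}s^{1/2}\Big(\frac k{\alpha^2n}\Big)^{1/2}
\le\mathcal I^{3/4}\mathcal V^{1/4}\le\mathcal I+\mathcal V.
\]
This proves the first inequality. The second follows from $d(\rho)\le d$ and $\mathcal B(\rho)\le\rho D^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
We have $s\le3\sigma+2RD/(\alpha\sqrt n)$ and $d(\rho)\le\min(d,\alpha^2n)$. Hence $s^2d(\rho)\le18\sigma^2d+8R^2D^2$. Since $\gamma\ge\alpha\sigma/R^2$, we have $\rho\le2R^2/(\alpha^2n)$, so $\mathcal B(\rho)\le2R^2D^2/(\alpha^2n)$. Since $\gamma\ge D/(R\sqrt n)$, the third term is at most $R^2D^2/(\alpha^2n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Let $\mathcal E=(\sigma^2d+R^2D^2)/(\alpha^2n)$. We first show that, with probability at least $0.93$, some candidate has squared error at most $C\mathcal E$.

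If $r_0^2\le\mathcal E$, the step $0$ provides it. Otherwise $\sigma$ and $RD$ are at most $r_0\sqrt n$. As $r_0\le RD$, this gives $r_0/\sqrt n\le\gamma^*R^2\le2r_0\sqrt n$. Each residual $y_i-\ps{x_i}{\theta_0}$ has density at most $1/(2r_0)$. With probability at least $\alpha/3$, its absolute value is at most $\sigma+r_0\le2r_0\sqrt n$. The smallest absolute residual thus lies in $[r_0/n^2,2r_0\sqrt n]$, except with probability $1/n+e^{-\alpha n/3}$. Furthermore $\PP(\|x_1\|^2>nR^2)\le1/n$ and
\[
\PP(\|x_1\|^2<R^2/n)\le e\,\E e^{-n\|x_1\|^2/R^2}=e\prod_j(1+2n\lambda_j/R^2)^{-1/2}\le e/\sqrt{2n}.
\]
By the assumption on $n$, these probabilities add up to at most $0.04$. Outside the corresponding events, $\gamma^*/\hat\gamma\in[1/(2n^2),2n^{7/2}]$, so the grid meets $[\gamma^*,2\gamma^*]$. The grid is independent of the second batch. Corollary~\ref{cor:tuned} and Markov's inequality give the claim.

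We turn to the validation. Fix $\theta$ with $\|\theta-\theta^*\|_H=r$, and let $Z\sim\N(0,1)$ be independent of $\xi$. By symmetry, the variable $|y-\ps{x}{\theta}|-|\xi|$ has mean $F(r)=\E(r|Z|-|\xi|)_+$. The function $F$ is convex and non-decreasing, $F(0)=0$, and for $r>0$
\[
F(r)\ge\frac r2\,\PP(|Z|\ge1)\,\PP(|\xi|\le r/2)\ge\frac{c\alpha r^2}{\sigma+r}.
\]
The same variable is bounded in absolute value by $|\ps{x}{\theta-\theta^*}|$, so it is sub-Gaussian at scale $Cr$. Take a union bound over the $O(\ln n)$ candidates. With probability $0.97$, each empirical mean is within $\iota r$ of $F(r)$, where $\iota=C\sqrt{(\ln\ln n)/n}$.

Let $\hat r$ be the error of $\hat\theta$ and $r_{\min}$ the smallest error of a candidate. If $\hat r\le2r_{\min}$ we are done. Otherwise convexity gives $F(\hat r)/2\le F(\hat r)-F(r_{\min})\le2\iota\hat r$, whence $c\alpha\hat r\le4\iota(\sigma+\hat r)$. The assumption on $n$ ensures $8\iota\le c\alpha$, and so $\hat r\le C\iota\sigma/\alpha$.
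\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:decay}]
In this proof set
\[
\rho=\frac{\sigma}{\alpha\gamma_0\sqrt n},\qquad\rho'=\frac{\Delta^2}{\alpha^2\gamma_0^2n},\qquad T=n\Big(\frac\rho\lambda\Big)^2,\qquad T'=\frac{n\rho'}{\lambda}.
\]
Let $\Delta_j^2=u_0^2+\gamma_0^2\lambda\ln^2(en)$, so that $\sum_j\Delta_j^2=\Delta^2$. For $m\le n$ we have $G_m\le\gamma_0^2\ln(en)$. Hence $q_m\le\Delta_j$ and
\[
\vartheta_m\le\min(1,T/m)^{1/2}+\min(1,T'/m).
\]
Since $m^{3/2}h_m=\gamma_0\sqrt\lambda\,m$, Lemmas~\ref{lem:master} and~\ref{lem:sums} give
\begin{align*}
\|\bar u_n\|_2\le{}&C\Delta_j\Big[\min\Big(1,\frac\rho\lambda\Big)^2+\min\Big(1,\frac{\rho'}\lambda\Big)\Big]\\
&+C\gamma_0\sqrt\lambda\Big[\min\Big(1,\frac\rho\lambda\Big)+\ln(en)\min\Big(1,\frac{\rho'}\lambda\Big)\Big].
\end{align*}
The last term is absorbed by the second one, because $\gamma_0\sqrt\lambda\ln(en)\le\Delta_j$. Using $\lambda\min(1,\rho/\lambda)\le\rho$, the same bound for $\rho'$, and $\lambda\ge\mu$, we obtain
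\[
\lambda\,\E\bar u_n^2\le C\Big(\gamma_0^2\rho^2+\Delta_j^2\rho'\min(1,\rho'/\mu)+\Delta_j^2\rho\min(1,\rho/\mu)^3\Big).
\]
Adding over $j$ proves the theorem.
\end{proof}

\section{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Almost surely, for $B$ large enough, the first $n$ iterates coincide with those obtained with $B=+\infty$. They also satisfy $\|\delta_t\|\le D+\sum_{i\le t}\gamma_i\|x_i\|$. By dominated convergence, $\mathcal R_n$ is the error of the chain with $B=+\infty$.

For this chain Lemma~\ref{lem:law} holds with $\omega(t)=1-\alpha+2\alpha\PP(\varepsilon\ge t)$. We have $\omega\ge1/2$ and $|\omega'|\le\alpha/\sigma$, so $\ln\omega$ is $(2\alpha/\sigma)$-Lipschitz. Gaussian integration by parts gives, as in~\cite{PF},
\begin{equation}\label{eq:stein}
\E g(\delta)=-a(\|\delta\|_H)H\delta,\qquad a(r)=\sqrt{\frac2\pi}\frac{\alpha}{\sqrt{\sigma^2+r^2}}\le\frac{\alpha}{\max(\sigma,r)}.
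\end{equation}
In part (a), fix any $j$. In part (b), choose the eigenbasis so that $\delta_0=De_j$. Let $\bar\kappa_t=\alpha\gamma_t\lambda/\sigma$. In both parts $\bar\kappa_t\le1/2$.

\medskip\noindent\textbf{Correlations are positive.}
Let $p_t(\delta,\delta')$ be the transition density at step $t$. It is the $\N(\delta,\gamma_t^2H)$ density multiplied by $\omega(\ps{\delta'-\delta}{\delta}/\gamma_t)$. If $\delta_j>0$ and $\delta_j'>0$, then
\[
\ln\frac{p_t(\delta,\delta')}{p_t(\delta,S_j\delta')}
\ge\frac{2\delta_j\delta_j'}{\gamma_t^2\lambda}-\frac{2\alpha}\sigma\cdot\frac{2\delta_j\delta_j'}{\gamma_t}
=\frac{2\delta_j\delta_j'}{\gamma_t^2\lambda}(1-2\bar\kappa_t)\ge0.
\]
Let $\mathcal C$ be the cone of functions that are odd, in the sense of the proof of Lemma~\ref{lem:cov}, and non-negative on $\{\delta_j>0\}$. For $\Psi\in\mathcal C$,
\[
P_t\Psi(\delta)=\int_{\delta_j'>0}\Psi(\delta')\big[p_t(\delta,\delta')-p_t(\delta,S_j\delta')\big]d\delta',
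\]
so $P_t\Psi\in\mathcal C$. By~\eqref{eq:stein}, $P_tu-(1-\bar\kappa_t)u\in\mathcal C$. Backward induction on $m$ now gives
\begin{equation}\label{eq:cone}
P_{m+1}\cdots P_tu-\prod_{i=m+1}^t(1-\bar\kappa_i)\,u\in\mathcal C.
\end{equation}

\medskip\noindent\textbf{Part (a).}
Here $\bar\kappa_t=\bar\kappa\le\alpha^2\le1/4$. By~\eqref{eq:cone}, $\E[u_mu_t]\ge(1-\bar\kappa)^{t-m}\E u_m^2$ for $m\le t$. By~\eqref{eq:stein} and $\E g_j^2=\lambda$, we also have $\E u_t^2\ge(1-2\bar\kappa)\E u_{t-1}^2+\gamma^2\lambda$. Finally $\sum_{i<k}(1-2\bar\kappa)^i\ge c\min(k,1/\bar\kappa)$ for every $k\ge0$. With $\ell=\min(n,1/\bar\kappa)$ and $n\ge2$, it follows that
\begin{align*}
n^2\E\bar u_n^2&\ge\sum_{0\le m\le n/2}\E u_m^2\sum_{t=m}^{n-1}(1-\bar\kappa)^{t-m}\\
&\ge c\,\ell\sum_{0\le m\le n/2}\big[(1-2\bar\kappa)^mu_0^2+\gamma^2\lambda\min(m,1/\bar\kappa)\big]
\ge c\,\ell^2(u_0^2+n\gamma^2\lambda).
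\end{align*}
Since $s\le2\sigma$, we have $\ell/n\ge\frac12\min(1,\rho/\lambda)$. Multiplying by $\lambda_j/n^2$ and adding over $j$ gives $\mathcal R_n\ge c\,(\mathcal B(\rho)+n\gamma^2\rho^2d(\rho))$, which is the claim.

\medskip\noindent\textbf{Part (b).}
Let $\Gamma_t=\sum_{i=1}^t\gamma_i$. By~\eqref{eq:cone} with $m=0$, we have $\E u_t\ge D\prod_{i\le t}(1-\bar\kappa_i)$. This is non-negative, and it is at least $D(1-\alpha\lambda\Gamma_t/\sigma)$. By~\eqref{eq:stein}, $|\E g_j(\delta)|\le\alpha\sqrt\lambda$ for all $\delta$, so $\E u_t\ge D-\alpha\sqrt\lambda\,\Gamma_t$ as well. Hence $\E u_t\ge D/2$ for $t<\tau$, and $\E\bar u_n\ge\frac D2\min(1,\tau/n)$. We conclude with $\mathcal R_n\ge\lambda(\E\bar u_n)^2$.
\end{proof}

\section{Technical lemmas}

The first lemma compares the overshoot across zero with the mass of the symmetric part in Lemma~\ref{lem:reflect}.

\begin{lemma}\label{lem:overshoot}
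For all $z_0,\epsilon>0$ there is $L\ge1$, depending only on $z_0$ and $\epsilon$, with the following property. If $Z$ has unit variance and an even log-concave density, then for all $z\ge z_0$,
\[
\E(Z-z)_+\le\epsilon(1+z)^{-3}+L\,\PP(z<Z\le2z).
\]
\end{lemma}

\begin{proof}
For $M\ge1$,
\[
\E(Z-z)_+\le\E\big[Z\one\{Z>\max(M,z)\}\big]+M\,\PP(z<Z\le M).
\]
The first term is at most $\E|Z|^5/\max(M,z)^4\le8\,\E|Z|^5/(M(1+z)^3)$. As $\E|Z|^5\le C$, it is below $\epsilon(1+z)^{-3}$ for some $M$ depending only on $\epsilon$. The set $(z,M]$ is covered by at most $M/z_0$ intervals $(iz,(i+1)z]$ with $i\ge1$. Each has probability at most $\PP(z<Z\le2z)$, since the density is non-increasing on $\R_+$. We take $L=\max(1,M^2/z_0)$.
\end{proof}

The second lemma evaluates the dyadic sums.

\begin{lemma}\label{lem:sums}
Let $a,a'>0$, $T\ge0$ and $n\ge1$. There is a constant $C_{a,a'}$ such that
\[
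\sum_{m\in\mathcal D_n}m^a\min\Big(1,\frac Tm\Big)^{a'}\le C_{a,a'}\times
\begin{cases}
\min(n,T)^a&\text{if }a<a',\\
\ln(en)\min(n,T)^a&\text{if }a=a',\\
n^a\min(1,T/n)^{a'}&\text{if }a>a'.
\end{cases}
\]
\end{lemma}

\begin{proof}
We may assume $T>0$. The sum is always at most $\sum_{m\in\mathcal D_n}m^a=O(n^a)$. If $a<a'$, split it at $m=T$. Both parts are geometric sums of size $O(T^a)$. If $a=a'$, there are $O(\ln(en))$ terms, each at most $\min(n,T)^a$. If $a>a'$, the sum is at most $T^{a'}\sum_{m\in\mathcal D_n}m^{a-a'}=O(T^{a'}n^{a-a'})$.
\end{proof}

\end{document}
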